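\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathrm{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{On the Asymptotic Normality and Efficiency of the Blurring Mean-Shift Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a Gaussian kernel, the blurring mean-shift process collapses a sample to one point, which is used as a location estimate. Simulations have suggested that this estimate is more efficient than the nonblurring one, but a theoretical comparison has been missing even for normal data. We prove a central limit theorem for the limit point, in every dimension and at every bandwidth $\tau$, and find its exact asymptotic variance for $N(\theta,\sigma^2I_p)$ data. Blurring is more efficient in every dimension when $\tau\ge\sigma/2$. For small bandwidths the order is reversed: the blurring variance grows as $\exp\{(\kappa+o(1))\sigma^2/\tau^2\}$, while the nonblurring variance grows polynomially. The constant $\kappa\approx0.36$ is determined by an explicit differential equation. In high dimension the reversal has a sharp threshold at $\tau^2=2\kappa\sigma^2/(p\log p)$.

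{\bf keywords}
Mean-shift, Central limit theorem, Influence function, Asymptotic efficiency, Phase transition.
\end{abstract}

\section{Introduction}

The mean-shift algorithm \cite{fukunaga,cheng} repeatedly moves points to local averages of a dataset. Besides its use in clustering and image analysis, it gives robust estimates of location. Let $x_1,\ldots,x_n\in R^p$ be an i.i.d.\ sample, and let $f(x,y)=\exp(-|x-y|^2/2\tau^2)$. The nonblurring process averages the original data,
\begin{equation}\label{eq:ms}
y^{(t+1)}=\frac{\sum_j f(y^{(t)},x_j)\,x_j}{\sum_j f(y^{(t)},x_j)},
\end{equation}
and seeks the maximizer $\tilde\theta_n$ of $\sum_jf(\cdot,x_j)$. The blurring process averages the updated data,
\begin{equation}\label{eq:bms}
x_i^{(t+1)}=\frac{\sum_j f(x_i^{(t)},x_j^{(t)})\,x_j^{(t)}}{\sum_j f(x_i^{(t)},x_j^{(t)})},\qquad x_i^{(0)}=x_i .
\end{equation}
Its convex hulls are nested, and all its points converge to a common limit $\hat\theta_n$ \cite{cheng,chen}.

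Which of the two is the better estimator? Chen \cite{chen} found by simulation that $\hat\theta_n$ has the smaller variance for normal data. Chen, Fujisawa, Huang and Hwang \cite{cfhh} saw the same order for normal data at every bandwidth they tried, and recommended the blurring estimator. They left the theoretical comparison open, pointing out that it is difficult even when both the data and the kernel are normal. This paper carries out that comparison.

In Section 2 we review earlier work and state our conditions. In Section 3 we prove that $\hat\theta_n$ is asymptotically normal for a class of distributions that includes all normal and all compactly supported ones. In Section 4 we compute the asymptotic variance for normal data. The key observation is that, in a suitably signed Hermite basis, the linearized process has only nonnegative entries.

Section 5 contains the main result, Theorem \ref{thm:eff}. The observed advantage of blurring is real for $\tau\ge\sigma/2$, which covers all the bandwidths in \cite{chen}. As $\tau\to0$, however, blurring becomes exponentially less efficient than nonblurring. We find the exact exponent and, in high dimension, the bandwidth at which the order changes. Section 6 compares the formulas with published simulations, and Section 7 concludes.

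\section{Related Work and Conditions}

\subsection{Limit theorems for the blurring process}

Carreira-Perpi\~n\'an \cite{carreira} showed that a normal population remains normal under blurring, and found the recursion for its variance. Chen \cite{chen} used this recursion to study consistency. Convergence and cubic rates for a fixed sample are treated in \cite{yamasaki}. The central limit theorem of \cite{cfhh} concerns symmetric distributions on the line after a \emph{fixed} number of iterations, so it does not apply to $\hat\theta_n$. Our one-step linearization is the multivariate form of theirs.

Recently Ganguly and Sengupta \cite{gs} bounded the distance between the sample and population processes uniformly in time. At fixed bandwidth their Theorems 1.3 and 1.6 give the rate $n^{-1/2}$ for compactly supported distributions, and $n^{-c}$ with some $c>0$ for normal ones. They also allow shrinking bandwidths. To our knowledge, the limit law and the asymptotic variance of $\hat\theta_n$ have not been obtained before.

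The instability at small bandwidths is in line with the view of mean shift as an anti-diffusion \cite{wang}. To quantify it we use a version of the Bargmann transform \cite{bargmann} and two standard devices of large deviation theory, a barrier and a change of measure along a characteristic \cite{fw}.

\subsection{The sampling distribution}

\begin{definition}
A distribution is BPN (a bounded perturbation of a normal) if it is the law of $X=Z+R$, where $Z$ is centered normal, possibly degenerate, and $R$ is bounded. The vectors $Z$ and $R$ need not be independent.
\end{definition}

Normal distributions, compactly supported distributions, and finite normal mixtures with a common covariance are BPN. In all proofs we rescale so that $\tau=1$. We write $|\cdot|$ for Euclidean and operator norms, $D$ for the Jacobian, and $C$ for constants that may change from line to line.

\subsection{The nonblurring estimator}

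Let $\tau=1$ and $X\sim N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(s_1,\ldots,s_p)$, and put $a_i=s_i/(1+s_i)$. The criterion $\E f(\cdot,X)$ is a Gaussian function whose Hessian at its maximum is $-\det(I+\Sigma)^{-1/2}(I+\Sigma)^{-1}$. By the standard theory of smooth M-estimators \cite[Theorems 5.7 and 5.23]{vaart}, $\tilde\theta_n$ is asymptotically linear with influence function $\det(I+\Sigma)^{1/2}(I+\Sigma)\,x\,e^{-|x|^2/2}$. Its asymptotic covariance is therefore diagonal, with entries
\begin{equation}\label{eq:nb}
s_j\,(1-a_j^2)^{-1}\prod_{i=1}^p(1-a_i^2)^{-1/2}.
\end{equation}
For $N(\theta,\sigma^2I_p)$ data and general $\tau$, the covariance is $\sigma^2U_p(s)I_p$, where
\begin{equation}\label{eq:U}
s=\frac{\sigma^2}{\tau^2},\quad a=\frac{s}{1+s},\quad
U_p(s)=(1-a^2)^{-p/2-1}=\sum_{k\ge0}\binom{k+p/2}{k}a^{2k}.
\end{equation}

\section{Asymptotic Normality}

\begin{theorem}\label{thm:clt}
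Suppose that the sampling distribution is BPN, and let $\tau>0$. There are $\theta\in R^p$ and $\varphi:R^p\to R^p$, with $|\varphi(x)|\le C(1+|x|)$ and $\E\varphi(X)=0$, such that
\[
\hat\theta_n=\theta+\frac1n\sum_{i=1}^n\varphi(x_i)+o_P(n^{-1/2}).
\]
Hence $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to $N(0,\E\varphi\varphi^\top)$. If the distribution is symmetric about a point, then $\theta$ is that point.
\end{theorem}

The proof has three parts.
\begin{itemize}
\item The population process collapses at a doubly exponential rate (Lemma \ref{lem:pop}).
\item The influence functions for finitely many iterations converge (Lemma \ref{lem:if}).
\item The sample process can be linearized for order $\log\log n$ iterations, by which time it has collapsed. Lemma \ref{lem:good} supplies the sampling estimates.
\end{itemize}

Let $\mu_0$ be the law of $X$. Define
\[
\rho_t(x)=\int f(x,y)\,d\mu_t(y),\quad P_t(x,y)=\frac{f(x,y)}{\rho_t(x)},\quad M_t(x)=\int yP_t(x,y)\,d\mu_t(y),
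\]
and let $\mu_{t+1}$ be the image of $\mu_t$ under $M_t$. Put $\Phi_t=M_{t-1}\circ\cdots\circ M_0$ and $Y_t=\Phi_t(X)$. Note that $DM_t(x)$ is the covariance matrix of the probability measure $P_t(x,y)\,d\mu_t(y)$.

\begin{lemma}\label{lem:pop}
There are $\theta\in R^p$ and $C,\delta>0$ such that, with $\epsilon_t=C\exp(-\delta2^t)$, for all $t$ and $x$,
\[
|\Phi_t(x)-\theta|\le\epsilon_t(1+|x|),\quad |DM_t(\Phi_t(x))|\le\epsilon_t(1+|x|^2),\quad \E\rho_t(Y_t)^{-1-\delta}\le C.
\]
\end{lemma}

\begin{proof}
Suppose that $\Lambda=\log\E e^{\lambda|Y_t-c|^2}$ is finite, where $\lambda>0$. Jensen's inequality gives
\begin{equation}\label{eq:J1}
-\log\rho_t(x)\le\tfrac12\E|x-Y_t|^2\le|x-c|^2+\Lambda/\lambda .
\end{equation}
Since $P_t\le1/\rho_t$, it also gives $\lambda\int|y-c|^2P_t(x,y)\,d\mu_t(y)\le\Lambda-\log\rho_t(x)$. Hence
\begin{equation}\label{eq:J2}
\max\{|M_t(x)-c|^2,\ |DM_t(x)|\}\le\lambda^{-1}\{(1+1/\lambda)\Lambda+|x-c|^2\}.
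\end{equation}

\emph{Step 1: finitely many iterations.} We claim that $Y_t=Z_t+R_t$, where $Z_t\sim N(0,\Sigma_t)$ and $|R_t|\le\eta|Z_t|+C_{t,\eta}$ for every $\eta>0$. This holds for $t=0$. Assume it for $t$, and put $A=\Sigma_t(I+\Sigma_t)^{-1}$. For every $\eta>0$, the quantities $|x-Y_t|^2$ and $|x-Z_t|^2$ differ by at most $\eta(|x|^2+|Z_t|^2)+C$. Gaussian integration then gives
\begin{equation}\label{eq:tail}
\log\rho_t(x)=-\tfrac12x^\top(I-A)x+o(|x|^2),\qquad|x|\to\infty .
\end{equation}
The function $\log\rho_t(x)+|x|^2/2$ is convex with gradient $M_t$. When smooth convex functions converge to a smooth limit, their gradients converge locally uniformly. Applying this after rescaling, we get $M_t(x)=Ax+o(|x|)$. Since $|Z_t|\le C|AZ_t|$, the claim follows with $Z_{t+1}=AZ_t$.

The form $Z_t^\top(I-A)Z_t$ is a weighted sum of independent $\chi_1^2$ variables. The weights are the eigenvalues of $A$, which are less than $1$. So (\ref{eq:tail}) gives $\E\rho_t(Y_t)^{-1-\delta}<\infty$ for small $\delta$. Together with (\ref{eq:J2}), this proves the lemma on any finite range of $t$. The eigenvalues of $\Sigma_t$ evolve by $s\mapsto s^3/(1+s)^2$ and tend to zero, so $\E e^{2|Y_{t_0}|^2}<\infty$ for some $t_0$.

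\emph{Step 2: concentration.} Put $\lambda_{t_0}=2$, $\lambda_{t+1}=\lambda_t^2$ and $\Lambda_t=\log\E e^{\lambda_t|Y_t|^2}$. By (\ref{eq:J2}),
\[
\Lambda_{t+1}/\lambda_{t+1}\le(1+2/\lambda_t)\,\Lambda_t/\lambda_t ,
\]
so $\Lambda_t/\lambda_t\le B^2$ for some $B$. Thus $(\mu_t)$ is tight, and its weak limit points are supported in the ball of radius $B$. The update of the measure is weakly continuous, because weak convergence implies locally uniform convergence of the maps $M$. Each limit point is therefore the update of a limit point.

For a measure supported in that ball, $P(x,y)\ge e^{-2B^2}$ on the support, so an update multiplies the diameter by at most $1-e^{-2B^2}$. The supremum of the diameters of the limit points must then be zero. For every $\lambda$ we have $\E e^{\lambda|Y_t|^2}\le e^{\lambda B^2}$ for large $t$. By uniform integrability, $\E e^{64|Y_{t_1}-\E Y_{t_1}|^2}\le2$ for some $t_1$.

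\emph{Step 3: collapse.} Suppose $\E\exp(|Y_t-c_t|^2/d_t^2)\le2$ with $d_t\le1/8$, as holds at $t_1$. The right side of (\ref{eq:J2}) is then at most $d_t^2(1+|x-c_t|^2)$. Using the bound on $DM_t$ when $|x-c_t|\le1$, and the bound on $M_t$ otherwise, we get
\[
|M_t(x)-M_t(c_t)|\le4d_t|x-c_t| .
\]
So the hypothesis passes to $t+1$ with $c_{t+1}=M_t(c_t)$ and $d_{t+1}=4d_t^2$, and $d_t$ decays doubly exponentially. As $|c_{t+1}-c_t|\le d_t$, there is $\theta$ with $|c_t-\theta|\le2d_t$. Also $|\Phi_t(x)-c_t|\le(d_t/d_{t_1})|\Phi_{t_1}(x)-c_{t_1}|$. This gives the first bound for $t\ge t_1$. The second follows from (\ref{eq:J2}) and the third from (\ref{eq:J1}).
\end{proof}

Put $S_t(x,y)=P_t(x,y)(y-M_t(x))$. Then $\int S_t(x,y)\,d\mu_t(y)=0$, and
\begin{equation}\label{eq:S}
|S_t(x,y)|+|D_yS_t(x,y)|\le C(1+|x-M_t(x)|)(1+|x-y|^2)P_t(x,y).
\end{equation}
The following operator carries an influence function back by one iteration:
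\begin{equation}\label{eq:L}
(L_tg)(y)=g(M_t(y))+\int Dg(M_t(x))\,S_t(x,y)\,d\mu_t(x).
\end{equation}
For $t\le T$ let $\varphi_t^T=L_t\cdots L_{T-1}\,\id$.

\begin{lemma}\label{lem:if}
We have $|D\varphi_t^T(\Phi_t(x))|\le C^{T+1}e^{2|x|}$. Moreover, there is $\varphi$ with $\E\varphi(X)=0$ such that, for all $T\ge0$,
\[
|\varphi_0^T(x)-\theta-\varphi(x)|\le C\exp(-\delta2^{T-1})(1+|x|).
\]
\end{lemma}

\begin{proof}
Only $O(1+\log\log(3+|x|))$ of the numbers $\epsilon_t(1+|x|^2)$ exceed $1$. So any product of consecutive matrices $DM_t(\Phi_t(x))$ has norm at most $Ce^{|x|}$.

Let $g$ be a $C^1$ function with
\[
|g(\Phi_T(x))|\le\eta(1+|x|),\qquad |Dg(\Phi_T(x))|\le\eta(1+|x|^2).
\]
Put $g_t=L_t\cdots L_{T-1}g$. Write $g_t=g_{t+1}\circ M_t+\chi_t$ as in (\ref{eq:L}), and let $B_t=\sup(|\chi_t|+|D\chi_t|)$. The chain rule gives
\[
|Dg_t(\Phi_t(x))|\le Ce^{2|x|}\Big(\eta+\sum_{t\le u<T}B_u\Big).
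\]
The function $(1+|x-y|^2)f(x,y)$ is bounded and $X$ is sub-Gaussian. So (\ref{eq:S}), Lemma \ref{lem:pop} and H\"older's inequality justify differentiation under the integral, and give $B_t\le C(\eta+\sum_{u>t}B_u)$. Therefore
\[
|Dg_t(\Phi_t(x))|\le C^{T+1}\eta\, e^{2|x|},\qquad|g_0(x)|\le C^{T+1}\eta\,(1+|x|).
\]
The choice $g=\id$ proves the first claim.

Next take $g=L_T\id-\id$, so that $g_0=\varphi_0^{T+1}-\varphi_0^T$. Writing $P=P_T(Y_T,y)$, we have
\begin{align*}
g(y)&=M_T(y)-y+\E[P\,(y-Y_{T+1})],\\
Dg(y)&=DM_T(y)+\E[(P-1)I+P\,(y-Y_{T+1})(Y_T-y)^\top].
\end{align*}
At $y=\Phi_T(x)$, the inequality $1-f(u,v)\le|u-v|^2$ gives $|P-1|\le C\epsilon_T^2(1+|x|^2+|X|^2)/\rho_T(Y_T)$. By Lemma \ref{lem:pop} we may take $\eta=C\epsilon_T$. Summing over $T$ proves convergence at the stated rate. Finally $\E\chi_t(Y_t)=0$, so $\E\varphi_0^T(X)=\E Y_T\to\theta$.
\end{proof}

For the rest of this section let $T=\lceil2\log_2\log n\rceil$. The symbols $\lesssim$ and $\tilde O$ hide a factor $(\log n)^C$, with $C$ independent of $n$, $t$ and the sample indices. Suppressing $t$, write
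\[
y_i=\Phi_t(x_i),\quad W_i=\rho_t(y_i)^{-1/2},\quad P_{ij}=P_t(y_i,y_j),\quad\|v\|_n^2=\frac1n\sum_i|v_i|^2,
\]
\[
\psi(x)=D\varphi_{t+1}^T(M_t(x)),\quad F(x,y)=\psi(x)S_t(x,y),\quad\chi_t(y)=\int F(x,y)\,d\mu_t(x).
\]
The $y_i$ are i.i.d.\ with law $\mu_t$.

\begin{lemma}\label{lem:good}
There is $\eta>0$ such that, with probability tending to one, the following hold for all $i\le n$ and $t<T$.
\begin{enumerate}
\item $|x_i|\le C\sqrt{\log n}$, $\|W\|_n\lesssim1$, and $W_i\le n^{1/2-\eta}$.
\item For each monomial $Q$ of degree at most two,
\[
\Big|\frac1n\sum_jP_{ij}Q(y_j)-\int P_t(y_i,y)Q(y)\,d\mu_t(y)\Big|\lesssim W_in^{-1/2}.
\]
\item $|n^{-2}\sum_{i,j}F(y_i,y_j)-n^{-1}\sum_j\chi_t(y_j)|\lesssim n^{-1}$. Also, the matrices $v_j=n^{-1}\sum_iD_yF(y_i,y_j)-D\chi_t(y_j)$ satisfy $\|v\|_n\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta$ with $(1-2\eta)(1+\delta)>1$. Then (i) follows from the sub-Gaussian tail of $X$, the bound $\E W_i^{2+2\delta}\le C$, Markov's inequality and a union bound.

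For (ii), condition on a value of $x_i$ satisfying (i). Since $|y_i|\lesssim1$ and $P_t(y_i,y)=W_i^2f(y_i,y)$, each summand has absolute value $\lesssim W_i^2$ and variance $\lesssim W_i^2$. By Bernstein's inequality the deviation is $\lesssim W_in^{-1/2}+W_i^2/n\le2W_in^{-1/2}$, except with probability $n^{-2}$. The term $j=i$ obeys the same bound. Now take a union bound.

For (iii), note that $C^T\lesssim1$. By (\ref{eq:S}) and Lemma \ref{lem:if}, the second moments of $F$ and $D_yF$ at $(y_1,y_2)$, and their first absolute moments at $(y_1,y_1)$, are
\[
\lesssim\E\big[e^{4|X|}(1+|X|)^2/\rho_t(Y_t)\big]\le C .
\]
The kernel $F(x,y)-\chi_t(y)$ has mean zero in each variable. So the terms $i\ne j$ contribute $\tilde O(n^{-1})$ in $L^2$ to the first quantity, and the terms $i=j$ contribute $\tilde O(n^{-1})$ in $L^1$. In $v_j$, the terms $i\neq j$ are independent and centered given $y_j$, and contribute $\tilde O(n^{-1/2})$ in $L^2$. If $v_j^\circ$ is the term $i=j$, then $\E\|v^\circ\|_n\le n^{-1/2}\sum_j\E|v_j^\circ|\lesssim n^{-1/2}$. Markov's inequality and a union bound over $t$ finish the proof.
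\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Work on the event of Lemma \ref{lem:good}. Put $h_i=x_i^{(t)}-y_i$, and let $h_i^+$ be the same quantity at time $t+1$. Put
\[
\Delta_i=|h_i|+W_i(\|h\|_n+n^{-1/2}),\qquad\Delta_*=\max_i\Delta_i .
\]
By (ii), $n^{-1}\sum_jP_{ij}\le2$. As $P_{ij}\le W_i^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\frac1n\sum_jP_{ij}|h_j|\le2W_i\|h\|_n .
\end{equation}
Suppose $\Delta_*\le n^{-\eta/2}$. Then
\[
\frac{f(x_i^{(t)},x_j^{(t)})}{\rho_t(y_i)}=P_{ij}\big\{1+(y_j-y_i)^\top(h_i-h_j)+\tilde O(|h_i|^2+|h_j|^2)\big\}.
\]
The vector $h_i^+$ is the average of the vectors $y_j-M_t(y_i)+h_j$ with these weights. By (ii) and (\ref{eq:CS}), the mean of the weights is $1+\tilde O(\Delta_i)$. By (ii),
\begin{gather*}
\frac1n\sum_jS_t(y_i,y_j)=\tilde O(\Delta_i),\\
\frac1n\sum_jP_{ij}(y_j-M_t(y_i))(y_j-y_i)^\top=DM_t(y_i)+\tilde O(\Delta_i).
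\end{gather*}
Multiplying out and using (\ref{eq:CS}), we obtain $|h_i^+|\lesssim\Delta_i$ and
\begin{equation}\label{eq:lin}
h_i^+=DM_t(y_i)h_i+\frac1n\sum_j\{S_t(y_i,y_j)+D_yS_t(y_i,y_j)h_j\}+\tilde O(\Delta_*\Delta_i).
\end{equation}
Initially $h=0$. By (i) and $|h_i^+|\lesssim\Delta_i$, induction gives
\[
\|\Delta\|_n\le(\log n)^{C(t+1)}n^{-1/2},\qquad\Delta_*\le(\log n)^{C(t+1)}n^{-\eta}.
\]
Since $(\log n)^{CT}=n^{o(1)}$, the assumption $\Delta_*\le n^{-\eta/2}$ persists for all $t<T$.

Let $\Gamma_t=n^{-1}\sum_iD\varphi_t^T(y_i)h_i$. Multiply (\ref{eq:lin}) by $\psi(y_i)$, which has norm at most $n^{o(1)}$ by Lemma \ref{lem:if}, and average over $i$. Using $D\varphi_t^T=\psi\,DM_t+D\chi_t$ and (iii), we get
\[
\Gamma_{t+1}=\Gamma_t+\frac1n\sum_j\chi_t(\Phi_t(x_j))+O(n^{-1/2-\eta+o(1)}).
\]
Now $\Gamma_0=0$, $D\varphi_T^T=I$ and $\varphi_0^T=\Phi_T+\sum_{t<T}\chi_t\circ\Phi_t$. Hence
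\begin{equation}\label{eq:mean}
\frac1n\sum_ix_i^{(T)}=\frac1n\sum_i\varphi_0^T(x_i)+o(n^{-1/2})=\theta+\frac1n\sum_i\varphi(x_i)+o(n^{-1/2}),
\end{equation}
where the last step uses Lemma \ref{lem:if} and $2^T\ge(\log n)^2$.

Fix $\ell\ge1$ with $3^\ell\eta\ge2$. By Lemma \ref{lem:pop} and the bound on $\Delta_*$, the sample has diameter at most $n^{-\eta/2}$ at time $T-\ell$. For a sample of diameter $d$, the Jacobian of the update map is a covariance matrix of norm at most $d^2$, so the next diameter is at most $d^3$. The diameter at time $T$ is thus at most $1/n$. Since $\hat\theta_n$ lies in the convex hull of the $x_i^{(T)}$, (\ref{eq:mean}) proves the expansion. Symmetry about a point is inherited by every $\mu_t$, which proves the last statement.
\end{proof}

\section{Asymptotic Variance}

For $s>0$ write $a=s/(1+s)$ and $s'=a^2s$. We call $s,s',s'',\ldots$ the orbit of $s$. It decreases to zero, and $s-s'=a(1+a)$.

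\begin{theorem}\label{thm:var}
For $N(\theta,\sigma^2I_p)$ data and $s=\sigma^2/\tau^2$, the limit law of $\sqrt n(\hat\theta_n-\theta)$ is $N(0,\sigma^2V_p(s)I_p)$, where
\begin{equation}\label{eq:V}
V_p(s)=\sum_{k\ge0}\binom{k+p/2}{k}\gamma_k(s)^2 .
\end{equation}
The numbers $\gamma_k(s)\ge0$ do not depend on $p$. They satisfy $\gamma_0=1$ and
\begin{equation}\label{eq:gamma}
\gamma_k(s)=a\gamma_k(s')+(1-a)\sum_{l=0}^k\binom kl\{a(1-a)\}^{k-l}a^{2l}(2l+1)\gamma_l(s').
\end{equation}
They are the limits, as $T\to\infty$, of the values obtained by starting (\ref{eq:gamma}) from $(1,0,0,\ldots)$ at the $T$-th point of the orbit.
\end{theorem}

We first treat a general covariance $\Sigma=\mathrm{diag}(s_1,\ldots,s_p)$ with positive entries. Here $s$ and $s'$ denote vectors, and $A=\mathrm{diag}(a_i)$. For a power series $b=\sum b_\alpha\xi^\alpha$ put $\|b\|^2=\sum\alpha!\,|b_\alpha|^2$. Fix a coordinate $j$, and define
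\begin{equation}\label{eq:R}
(\mathcal R_sb)(\xi)=a_j\Big\{b(\xi)+e^{\xi^\top A(I-A)\xi/2}\sum_{i=1}^p\frac{\xi_i}{s_i}(\partial_ib)(A\xi)\Big\}.
\end{equation}
This operator preserves nonnegativity of coefficients.

\begin{lemma}\label{lem:herm}
The series $\mathcal R_s\mathcal R_{s'}\cdots\xi_j$ converges coefficientwise as the number of factors grows. Its limit $b_s$ satisfies $b_s=\mathcal R_sb_{s'}$. For $X\sim N(0,\Sigma)$, the matrix $\E\varphi\varphi^\top$ is diagonal, with $j$-th entry $s_j\|b_s\|^2$.
\end{lemma}

\begin{proof}
Let $Z\sim N(0,I)$. For a square integrable function with Hermite expansion $G=\sum G_\alpha\mathrm{He}_\alpha$, put
\[
\widetilde G(\xi)=-\ii\,e^{|\xi|^2/2}\,\E[G(Z)e^{\ii\xi^\top Z}]=\sum_\alpha\ii^{|\alpha|-1}G_\alpha\xi^\alpha .
\]
Then $\E G(Z)^2=\|\widetilde G\|^2$. If the gradient of $G$ is square integrable, then
\[
\E[\partial_iG(Z)e^{\ii\xi^\top Z}]=e^{-|\xi|^2/2}\partial_i\widetilde G(\xi).
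\]

The measure $P_0(x,y)\,d\mu_0(y)$ is $N(Ax,A)$. So $M_0(x)=Ax$ and $\mu_1=N(0,\mathrm{diag}(s'))$. Let $g$ be the $j$-th component of $\varphi_1^T$, and put $G(z)=g(A\Sigma^{1/2}z)$. By Lemma \ref{lem:if}, $G$ and its gradient are square integrable. We transform the function $z\mapsto(L_0g)(\Sigma^{1/2}z)$. The first term of (\ref{eq:L}) gives $\widetilde G$. For the second, put $\omega=\Sigma^{-1/2}\xi$ and $x=\Sigma^{1/2}z$. Then
\[
\int S_0(x,y)e^{\ii\omega^\top y}\,d\mu_0(y)=\ii A\omega\,\exp\{\ii(A\xi)^\top z-\xi^\top(I-A)\xi/2\},
\]
and $Dg(Ax)A\omega=\sum_i\xi_i\,\partial_iG(z)/s_i$. The second term therefore gives
\[
e^{\xi^\top(A-A^2)\xi/2}\sum_i\frac{\xi_i}{s_i}(\partial_i\widetilde G)(A\xi).
\]
The same computation holds at each time $t$. Divide the transform at time $t$ by the standard deviation of the $j$-th coordinate of $\mu_t$. This produces the factor $a_j$ in (\ref{eq:R}), and the terminal function $\id$ becomes $\xi_j$.

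By Lemma \ref{lem:if}, $\varphi_0^T\to\varphi$ in $L^2$, which gives the convergence and the variance. Each coefficient of $\mathcal R_sb$ involves finitely many coefficients of $b$, so the recursion passes to the limit. The monomials of $b_s$ are odd in $\xi_j$ and even in the other variables, so different components of $\varphi$ are orthogonal.
\end{proof}

Put $e_s(\xi)=\xi_j\exp(\xi^\top A\xi/2)$. The binomial series gives
\begin{equation}\label{eq:norm}
\|e_s\|^2=(1-a_j^2)^{-1}\prod_i(1-a_i^2)^{-1/2}.
\end{equation}
Thus the nonblurring variance (\ref{eq:nb}) is $s_j\|e_s\|^2$.

\begin{proof}[Proof of Theorem \ref{thm:var}]
When all $s_i$ equal $s$, the operator (\ref{eq:R}) multiplies a homogeneous polynomial of degree $m$ by
\begin{equation}\label{eq:mult}
a+\frac ms\,a^m\,e^{a(1-a)|\xi|^2/2}.
\end{equation}
Hence $b_s=\xi_j\sum_k\gamma_k(s)(|\xi|^2/2)^k/k!$, with $\gamma_k$ as stated. Comparing powers of $a$ in (\ref{eq:norm}) shows that $\xi_j(|\xi|^2/2)^k/k!$ has squared norm $\binom{k+p/2}{k}$. Now apply Theorem \ref{thm:clt} and Lemma \ref{lem:herm}.
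\end{proof}

\section{Efficiency}

Lemma \ref{lem:ode} below shows that the equation
\begin{equation}\label{eq:ode}
(e^r+1)\frac{dr}{dw}=\frac{r-1}2+\frac{r(e^r+r)}{w}
\end{equation}
has exactly one solution $r:(0,\infty)\to(0,1)$. Define
\[
q(w)=\frac w2+r(w),\qquad\Psi(w)=\log\big(e^{q}+qe^{w/2}\big),\qquad\kappa=\sup_{w>0}\{\Psi(w)-w\}.
\]
The lemma also shows that $0<\kappa<\infty$. Numerical integration gives $\kappa\approx0.36$; this value is not used in the proofs.

\begin{theorem}\label{thm:eff}
The blurring variance $V_p$ and the nonblurring variance $U_p$ compare as follows.
\begin{enumerate}
\item For every $p$ and every $s\le4$, that is, $\tau\ge\sigma/2$, we have $V_p(s)<U_p(s)$.
\item For every $p$,
\[
\lim_{s\to\infty}\frac{\log V_p(s)}{s}=\kappa .
\]
In particular $U_p(s)/V_p(s)\to0$ exponentially fast.
\item For every $\eta\in(0,1)$ there is $p_0$ such that, for $p\ge p_0$,
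\begin{align*}
V_p(s)<U_p(s)&\quad\mbox{for all }s\le(1-\eta)\frac{p\log p}{2\kappa},\\
V_p(s)>U_p(s)&\quad\mbox{for all }s\ge(1+\eta)\frac{p\log p}{2\kappa}.
\end{align*}
\end{enumerate}
\end{theorem}

The proof proceeds as follows.
\begin{itemize}
\item For moderate $s$ we compare (\ref{eq:V}) with (\ref{eq:U}) term by term (Lemma \ref{lem:dom}).
\item For large $s$ we show that, in one dimension, $s^{-1}\log b_s(\sqrt{sw})\to\Psi(w)/2$ (Lemmas \ref{lem:ode}--\ref{lem:low}).
\item Since the $\gamma_k$ do not depend on $p$, this controls all dimensions at once.
\end{itemize}

\subsection{Moderate bandwidths}

Write $b\preceq c$ if every coefficient of $c-b$ is nonnegative.

\begin{lemma}\label{lem:dom}
\begin{enumerate}
\item If all $s_i\le1$, then $b_s\preceq e_s$ and $b_s\ne e_s$.
\item For $s\le4$ we have $\gamma_k(s)\le a^k$, with strict inequality for some $k$.
\item For each $\bar s$ there is $C$ such that $\gamma_k(s)\le C2^{-k}$ for all $s\le\bar s$ and all $k$.
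\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a_i'=s_i'/(1+s_i')$. By (\ref{eq:R}), $\mathcal R_se_{s'}$ equals
\[
a_je_{s'}+(1-a_j)\xi_j\Big\{1+a_js_j\sum_i(1-a_i)a_i'\xi_i^2\Big\}e^{\sum_i(a_i-a_i^2+a_i^2a_i')\xi_i^2/2}.
\]
Since $a_js_j\le1/2$, the term in braces is $\preceq\exp\{\sum_i(1-a_i)a_i'\xi_i^2/2\}$. Since $a_i'\le s_i'\le a_i^2$, we have $a_i-a_i^2+a_i'(a_i^2+1-a_i)\le a_i$. Therefore
\[
\mathcal R_se_{s'}\preceq a_je_{s'}+(1-a_j)e_s\preceq e_s ,
\]
and the last two series differ. As $\xi_j\preceq e_s$ for every $s$, induction along the orbit gives $b_s\preceq e_s$. One more application of the display gives $b_s\neq e_s$.

(ii) Suppose $\gamma_l(s')\le c'^{\,l}$ for all $l$, and put $d=a(1-a)+a^2c'$. Then (\ref{eq:gamma}) gives
\begin{equation}\label{eq:geo}
\begin{split}
\gamma_k(s)&\le ac'^{\,k}+(1-a)(d^k+2ka^2c'd^{k-1})\\
&\le\{\max(c',d)+2a^2(1-a)c'\}^k,
\end{split}
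\end{equation}
and the last inequality is strict for $k\ge2$. Take $c=(s+2.4)/8$ and $c'=(s'+2.4)/8$. Then $8(c-c')=a(1+a)$ and $8(1-a)c'=a^3+2.4(1-a)$. With $x=a-1/2$, expansion gives
\begin{align*}
8\{c-c'-2a^2(1-a)c'\}&=a(1-a)(1-2.8a+2a^2+2a^3),\\
8\{c-d-2a^2(1-a)c'\}&=0.075-0.975x+x^2(9.5+2.8x-4x^2-2x^3).
\end{align*}
The first is positive because $2.8^2<8$. As $|x|<1/2$, the second is at least $0.075-0.975x+6x^2>0$. So the bound $\gamma_k(s)\le c^k$ passes from $s'$ to $s$.

Now $8(1+s)(c-a)=(s-0.6)(s-4)$. By (i), the bound holds for $s\le0.6$, and hence it holds for all $s$. For $0.6\le s\le4$ we have $c\le a$. Together with (i), this proves (ii).

(iii) For $s\le1$ this follows from (i). With $c'=1/2$ we have $d=a-a^2/2$, which is below $1/2$ uniformly for $s\le\bar s$. By linearity and the first inequality of (\ref{eq:geo}), one step multiplies $\sup_k2^k\gamma_k$ by a bounded factor. The orbit of any $s\le\bar s$ enters $(0,1]$ in a bounded number of steps.
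\end{proof}

\subsection{Small bandwidths}

\begin{lemma}\label{lem:ode}
Equation (\ref{eq:ode}) has exactly one solution $r:(0,\infty)\to(0,1)$. It satisfies
\begin{equation}\label{eq:id}
w\frac{dq}{dw}=q\,\frac{e^r+r}{e^r+1},\qquad w\frac{d\Psi}{dw}=q,\qquad\Psi-q=\log(1+qe^{-r}),
\end{equation}
and $q(0+)=0$. Moreover $0<\kappa<\infty$.
\end{lemma}

\begin{proof}
The slope $dr/dw$ is negative at $r=0$ and positive at $r=1$. So the solution with $r(N)=1/2$ stays in $(0,1)$ on $(0,N]$. A subsequence converges locally uniformly, as $N\to\infty$, to a solution with values in $[0,1]$. This solution cannot touch $0$ or $1$, where it would leave the interval. On the strip $0\le r\le1$, the $r$-derivative of the slope is at least $1/(2e+2)$. Two different solutions would thus separate exponentially, which proves uniqueness.

The identities follow from (\ref{eq:ode}) and $\Psi=w/2+\log(e^r+q)$. The first shows that $d\log q/d\log w>1/2$. So $q$ and $r$ tend to $0$ as $w\to0$, and then $d\log q/d\log w\to1/2$. Hence $\Psi>q>w$ for small $w$, and $\kappa>0$. Finally,
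\begin{equation}\label{eq:Psi}
w/2\le\Psi(w)\le w/2+\log(4+w/2),
\end{equation}
so $\kappa<\infty$.
\end{proof}

In the next two lemmas $p=1$, and we write $b_s(\xi)=\sum_m\beta_m(s)\xi^m$. Thus $\beta_m\ge0$ and $\beta_1=1$.

\begin{lemma}\label{lem:up}
For each $\epsilon\in(0,1)$ there is $C$ such that, for all $s,w>0$,
\[
b_s(\sqrt{sw})\le C\exp\Big[\frac s2\{\Psi(w)+\epsilon(w+3)\}\Big].
\]
\end{lemma}

\begin{proof}
Write the exponent as $G(s,\xi)$, where $w=\xi^2/s$. Put $q_\epsilon=q+\epsilon w$ and $H=\log(1+qe^{-r})+3\epsilon$. By (\ref{eq:id}),
\begin{equation}\label{eq:G}
\partial_sG=H/2,\qquad\xi\partial_\xi G=sq_\epsilon,\qquad0\le(\xi\partial_\xi)^2G\le2sq_\epsilon .
\end{equation}
Since $q\le q_\epsilon\le(1+2\epsilon)q$, we also have
\begin{equation}\label{eq:super}
1+q_\epsilon e^{w/2-q_\epsilon}\le e^{H-\epsilon}.
\end{equation}
As $G\ge(1/4+\epsilon/2)\xi^2$, Lemma \ref{lem:dom}(iii) proves the claim on any bounded range of $s$. It suffices to show that, for all $s$ beyond a bound depending only on $\epsilon$, the inequality $b_{s'}\le Ce^{G(s',\cdot)}$ on $(0,\infty)$ implies $b_s\le Ce^{G(s,\cdot)}$.

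Fix $\xi>0$, and now put $w=\xi^2/s'$ and $K=Ce^{G(s',\xi)}$. Since $a(1-a)\xi^2\le w$, (\ref{eq:mult}) gives
\[
b_s(\xi)\le K+e^{w/2}Q,\qquad Q=\sum_m\beta_m(s')\xi^m\,\frac ms\,a^m .
\]
With $x=m/s'$, we have $(m/s)a^m=xe^{-x}+o(1)$ uniformly in $m$ as $s\to\infty$. Also $(m/s)a^m\le C_\epsilon e^{-(1-\epsilon/2)x}$ for large $s$. Choose $w^*$ with $C_\epsilon e^{-\epsilon w^*/4}\le\epsilon$.

\emph{Case $w>w^*$.} Put $\lambda=(1-\epsilon/2)/s'$, so that $Q\le C_\epsilon b_{s'}(\xi e^{-\lambda})$. By (\ref{eq:G}) and $q_\epsilon\ge(1/2+\epsilon)w$, for large $s$,
\[
G(s',\xi)-G(s',\xi e^{-\lambda})\ge(1-\epsilon/2)(1/2+\epsilon)we^{-2\lambda}\ge(1/2+\epsilon/4)w .
\]
Hence $b_s(\xi)\le(1+\epsilon)K$. This is enough, because $H\ge3\epsilon$ and $s-s'\to2$ give $G(s,\xi)-G(s',\xi)\ge2\epsilon$.

\emph{Case $w\le w^*$.} Let $\zeta>0$ and $0<\lambda\le1$. By (\ref{eq:G}),
\[
\sum_{|x-q_\epsilon(w)|>\zeta}\beta_m(s')\xi^m\le\sum_\pm e^{\mp\lambda s'(q_\epsilon\pm\zeta)}b_{s'}(\xi e^{\pm\lambda})\le2Ke^{-s'\lambda\zeta+C_*s'\lambda^2},
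\]
where $C_*$ depends only on $w^*$. For a small fixed $\lambda$ this is $o(K)$. Since $\zeta$ is arbitrary, $Q\le(q_\epsilon e^{-q_\epsilon}+o(1))K$. By (\ref{eq:super}), $b_s(\xi)\le(e^{H(w)-\epsilon}+o(1))K$. On the other hand, $H$ is uniformly continuous on $(0,w^*]$, so $G(s,\xi)-G(s',\xi)=H(w)+o(1)$. Both estimates are uniform in $w\le w^*$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:low}
For each $w_1>0$, $\liminf_{s\to\infty}s^{-1}\log b_s(\sqrt{sw_1})\ge\Psi(w_1)/2$.
\end{lemma}

\begin{proof}
By (\ref{eq:mult}), the step from $v'$ to $v$ sends degree $m$ to degree $m+2j$ with weight
\begin{equation}\label{eq:weight}
a\,1_{\{j=0\}}+\frac mv\,a^m\,\frac{\{a(1-a)/2\}^j}{j!},\qquad a=\frac v{1+v}.
\end{equation}
The coefficients of $b_s$ are sums of products of these weights over paths of degrees. All weights are nonnegative, so any set of paths gives a lower bound.

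\emph{The curve to follow.} Let $w(u)$, $0<u\le1$, solve
\[
u\dot w=-\frac{w(1+e^r)}{q+e^r},\qquad w(1)=w_1,
\]
where $r$, $q$ and $\Psi$ are evaluated at $w(u)$. For $w\ge w_1$ the right side lies between two negative constants. So $w(u)\to\infty$ and $w(u)=O(\log(1/u))$ as $u\to0$. Put $z=uq$ and $\pi=q/(q+e^r)$. From (\ref{eq:id}),
\begin{equation}\label{eq:char}
\dot z=\frac{\pi w}2,\qquad\frac d{du}(u\Psi)=\log(1+qe^{-r})+z\,\frac d{du}\log(uw).
\end{equation}

Fix $\delta\in(0,1)$ with $w(\delta)\ge2$. Let $v_0<\cdots<v_L=s$ be the points of the orbit of $s$ in $[\delta s,s]$. Put $u_l=v_l/s$ and $\xi_l^2=v_lw(u_l)$. Then $u_l-u_{l-1}=(2+o(1))/s$. Here and below, $o(1)$ refers to $s\to\infty$ and is uniform in $l$. Let $m_0$ be an odd integer within $1$ of $sz(\delta)$.

\emph{Paths from $v_0$ to $s$.} Let $J_1,\ldots,J_L$ be independent. With probability $\pi(u_l)$, let $J_l$ be Poisson with mean $a(1-a)\xi_l^2/2=w(u_l)/2+o(1)$, where $a=v_l/(1+v_l)$. Otherwise let $J_l=0$. Put $m_l=m_0+2(J_1+\cdots+J_l)$. By (\ref{eq:char}), $\E J_l=\dot z(u_l)+o(1)$, and the variances are bounded. Kolmogorov's maximal inequality gives a set of paths of probability at least $1/2$ on which $\max_l|m_l/s-z(u_l)|=o(1)$.

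On these paths $(m_{l-1}/v_l)a^{m_{l-1}}=qe^{-q}+o(1)$, with $q$ evaluated at $w(u_l)$. So the weight (\ref{eq:weight}) of a jump $j$ at step $l$ is, uniformly in $j$,
\[
(1+o(1))\,(1+qe^{-r})\,\Pr(J_l=j)\,\xi_l^{-2j}.
\]
Summation by parts gives
\[
m_L\log\xi_L-\sum_l2J_l\log\xi_l=m_0\log\xi_0+\sum_lm_{l-1}\log(\xi_l/\xi_{l-1}).
\]
Sum over the paths, and replace the Riemann sums by integrals. By (\ref{eq:char}),
\begin{equation}\label{eq:main}
\log b_s(\xi_L)\ge\log\{\beta_{m_0}(v_0)\xi_0^{m_0}\}+\frac s2\{\Psi(w_1)-\delta\Psi(w(\delta))\}-o(s).
\end{equation}

\emph{A path to $v_0$.} Put $q_0=q(w(\delta))$, so that $1\le q_0\le w(\delta)$ and $m_0=(q_0+o(1))v_0$. Consider the $N=\lfloor v_0/4\rfloor$ steps of the orbit that end at $v_0$. Their parameters $v$ lie in $[v_0/2,v_0]$. Start from degree $1$, whose coefficient is $1$, and reach $m_0$ by $N$ jumps $j$ that differ by at most one. For large $s$ each jump lies in $[1,4q_0]$, and the degree before the $i$-th jump lies in $[i,2q_0v_0]$. Hence $a^m\ge e^{-m/v}\ge e^{-4q_0}$. Also $a(1-a)\xi_0^2\ge q_0/2$. The $i$-th weight times $\xi_0^{2j}$ is therefore at least
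\[
\frac i{v_0}\,e^{-4q_0}\Big(\frac{q_0}{4j}\Big)^j\ge\frac i{v_0}\,(16e)^{-4q_0}.
\]
Since $\xi_0\ge1$ and $N!\ge(N/e)^N$, we get $\beta_{m_0}(v_0)\xi_0^{m_0}\ge e^{-Cq_0v_0}$ with an absolute constant $C$.

By (\ref{eq:main}) and (\ref{eq:Psi}), the lower limit in the lemma is at least $\Psi(w_1)/2-C\delta w(\delta)$. Let $\delta\to0$.
\end{proof}

\subsection{The comparison}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Part (i) follows from (\ref{eq:U}), (\ref{eq:V}) and Lemma \ref{lem:dom}(ii).

For (ii), let $b_s$ be the one-dimensional series. The Cauchy--Schwarz inequality gives $b_s(\xi)^2\le V_1(s)e^{\xi^2}$, and (\ref{eq:V}) gives $V_p\ge V_1$. By Lemma \ref{lem:low},
\begin{equation}\label{eq:Vlow}
\log V_p(s)\ge(\kappa-o(1))s\quad\mbox{as }s\to\infty,\mbox{ uniformly in }p.
\end{equation}
For $0<\epsilon<1/4$ put $\kappa_\epsilon=\sup_w\{\Psi(w)-w+\epsilon(2w+3)\}$. By (\ref{eq:Psi}), $\kappa_\epsilon\to\kappa$ as $\epsilon\to0$. Lemma \ref{lem:up} gives $b_s(\xi)^2\le Ce^{\kappa_\epsilon s+(1-\epsilon)\xi^2}$. Use $\beta_m\le b_s(\xi)/\xi^m$ at $\xi^2=m/(1-\epsilon)$, with $m=2k+1$. By Stirling's formula,
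\[
\gamma_k^2\le\binom{k+1/2}{k}\gamma_k^2=m!\,\beta_m^2\le Ce^{\kappa_\epsilon s}\sqrt m\,(1-\epsilon)^m\le C_\epsilon e^{\kappa_\epsilon s}(1-\epsilon)^k .
\]
Put $\nu=p/2+1$. Summing in (\ref{eq:V}), we obtain
\begin{equation}\label{eq:Vup}
V_p(s)\le C_\epsilon\,e^{\kappa_\epsilon s}\,\epsilon^{-\nu}\quad\mbox{for all }p\mbox{ and }s.
\end{equation}
Since $(s/2)^\nu\le U_p(s)\le s^\nu$ for $s\ge2$, (\ref{eq:Vlow}) and (\ref{eq:Vup}) prove (ii).

For (iii), put $s^*=p\log p/(2\kappa)$. For $s\ge(1+\eta)s^*$ we have $\nu\log s\le(\kappa+o(1))s/(1+\eta)$, uniformly as $p\to\infty$. So (\ref{eq:Vlow}) gives $V_p>U_p$ there for large $p$.

Next choose $\epsilon$ with $(1-\eta)\kappa_\epsilon<\kappa$, and put $\bar s=2e/\epsilon$. By (\ref{eq:Vup}),
\[
\log\{U_p(s)/V_p(s)\}\ge\nu\log(\epsilon s/2)-\kappa_\epsilon s-\log C_\epsilon .
\]
The right side is concave in $s$. For large $p$ it is positive at $\bar s$ and at $(1-\eta)s^*$, and hence between them. For $4\le s\le\bar s$, Lemma \ref{lem:dom}(iii) gives $V_p(s)\le C(4/3)^\nu$, whereas $U_p(s)\ge(25/9)^\nu$. The range $s\le4$ is covered by (i).
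\end{proof}

The reversal does not depend on spherical symmetry.

\begin{corollary}
Let the data be $N(\theta,\Sigma)$, where $\Sigma$ has positive eigenvalues $\sigma_1^2,\ldots,\sigma_p^2$. If $\tau\ge\max_j\sigma_j$, the asymptotic covariance of $\hat\theta_n$ is strictly smaller than that of $\tilde\theta_n$ in the positive definite order. For all sufficiently small $\tau$ it is strictly larger. As $\tau\to0$, the blurring variance along the $j$-th principal axis is at least $\sigma_j^2\exp\{(\kappa-o(1))\sigma_j^2/\tau^2\}$.
\end{corollary}

\begin{proof}
Both matrices are diagonal in an eigenbasis of $\Sigma$. The first claim follows from Lemma \ref{lem:herm}, Lemma \ref{lem:dom}(i) and (\ref{eq:norm}). Setting $\xi_i=0$ for $i\ne j$ in (\ref{eq:R}) gives the one-dimensional recursion with parameter $s_j$. Hence $\|b_s\|^2\ge V_1(s_j)$. Now apply Theorem \ref{thm:eff}(ii), and note that $\|e_s\|^2=O(\tau^{-p-2})$.
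\end{proof}

\section{Comparison with Simulation}

Table \ref{tab} compares the standard deviations $\sqrt{V_1/n}$ and $\sqrt{U_1/n}$ with those simulated in \cite[Table 1]{chen} for $n=100$ observations from $N(0,1)$. The values of $V_1$ come from a numerical evaluation of (\ref{eq:gamma}).

\begin{table}[h]
\caption{Asymptotic and simulated standard deviations}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 &\multicolumn{2}{c|}{Blurring}&\multicolumn{2}{c|}{Nonblurring}\\\hline
$\tau$&Theory&Simulation&Theory&Simulation\\\hline
0.5&0.121&0.1210&0.215&0.2126\\\hline
1&0.105&0.1043&0.124&0.1239\\\hline
2&0.101&0.1008&0.103&0.1025\\\hline
\end{tabular}
\end{table}

The agreement is close even at this sample size. All three bandwidths lie in the range of Theorem \ref{thm:eff}(i), which explains why that study saw no reversal. A rough numerical extrapolation of (\ref{eq:gamma}) suggests that for $p=1$ the two variances cross near $\tau=\sigma/4$.

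\section{Discussion and Conclusion}

The limit point of the Gaussian blurring mean-shift is asymptotically normal, and for normal data its variance is given by a recursion with nonnegative coefficients. Blurring improves on nonblurring at moderate bandwidths, and in high dimension it does so down to $\tau\approx\sigma\sqrt{2\kappa/(p\log p)}$. At small bandwidths it is exponentially worse. Informally, the population needs about $\sigma^2/2\tau^2$ iterations to collapse, and each of them amplifies sampling fluctuations at scale $\tau$ by a constant factor.

This also matters for robustness. Since $\sup|\varphi|^2\ge\E|\varphi|^2$, the supremum of the influence function grows at least exponentially in $\sigma^2/\tau^2$. Shrinking the bandwidth to reject outliers therefore costs far more with blurring than without it.

Our variances are those of the limit $n\to\infty$ at fixed $p$ and $\tau$, and we have not determined how large $n$ must be when $p$ is large or $\tau$ is small. We have also not shown that $V_p$ and $U_p$ cross exactly once for each $p$. Theorem \ref{thm:eff} shows that they cross at least once, and that all crossings lie at $s=(1+o(1))\,p\log p/(2\kappa)$ as $p\to\infty$.

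\end{document}
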